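# Sparse weakly nonlinear complementarity problems with $H_+$ Jacobian bounds are solvable in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complementarity problem for $F(z)=Az+\Psi(z)$, where $\Psi$ is Lipschitz continuous and is accessed only through its values. We assume that the Jacobian of $F$ lies in a given interval of $H_+$-matrices. Let $\kappa$ be the condition number of the associated comparison matrix, and let $d$ be the largest number of entries in a row whose sign the interval leaves open. A deterministic smoothed splitting algorithm is shown to reach relative accuracy $\varepsilon$ with
$$O\big(D^3(D^2+\log\kappa)\log(2D\kappa/\varepsilon)\big),\qquad D=d+1,$$
linear solves. No symmetry, convexity, separability or differentiability is required. If the rows have boundedly many nonzeros and each component of $\Psi$ can be evaluated in constant time, a known randomized linear solver then gives nearly linear expected running time. The same algorithm finds the fixed point of any map satisfying $|T(u)-T(v)|\le P|u-v|$, for a given $P\ge0$ with $\rho(P)<1$. Its numbers of evaluations and arithmetic operations are polynomial in the dimension and in $\log(\|(I-P)^{-1}\|_\infty/\varepsilon)$.

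**MSC:** 90C33; 65H10; 65F10; 68Q25

**Keywords:** weakly nonlinear complementarity problems; matrix splitting; $H_+$-matrix; Perov contraction; smoothing; nearly linear time

## 1 Introduction

Given a large sparse matrix $A\in R^{n\times n}$ and a Lipschitz continuous map $\Psi:R^n\to R^n$, the weakly nonlinear complementarity problem (WNCP) asks for $z\in R^n$ with

$$z\ge0,\qquad F(z):=Az+\Psi(z)\ge0,\qquad z^TF(z)=0. \tag{1}$$

Splitting methods replace (1) by a sequence of linear systems. For constant $\Psi$, the modulus method of van Bokhoven [1] was developed into a family of splitting methods by Bai [2] and accelerated by Zheng and Yin [3]. Sun and Zeng [4] gave a semismooth Newton method for an $M$-matrix $A$ and a monotone diagonal $\Psi$. Modulus-based methods for (1) were analysed by Xia and Li [5] and by Huang and Ma [6]. Luo, Wang and Liu [7], whose paper is our starting point, used two splittings with the aim of solving large sparse instances faster. See [8] for a recent survey of the linear case.

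Convergence of these splitting methods is usually proved by a contraction estimate. For $H_+$-matrices it typically has the form $|x^{k+1}-x^*|\le P|x^k-x^*|$ with $\rho(P)<1$; see [2] and, recently, [9]. The resulting iteration bounds grow like a power of the condition number. Linear systems with such matrices, by contrast, can be solved in nearly linear time, with only polylogarithmic dependence on the condition number [10]. It is natural to ask whether the weakly nonlinear problem is really harder than the linear system.

The closest results known to us do not decide this. For linear complementarity problems, interior point methods remove the polynomial dependence on conditioning, but their iteration bounds grow with $n$. Vladu [11] obtains about $n^{1/3}$ iterations for symmetric $M$-matrices, and [12] gives recent bounds for a much wider class. Chen, Peng and Wang [13] obtain nearly linear time for flow diffusion, a convex minimization problem with a symmetric Laplacian and separable constraints. For arbitrary contractions in the maximum norm, Chen, Li and Yannakakis [14] need only polynomially many evaluations, but do not bound the running time by a polynomial.

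We assume that $F'$ lies in a given interval of $H_+$-matrices in which at most $d$ entries per row have undetermined sign (Definition 1). Under this assumption we reduce (1) to a number of linear solves that is polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$, with no further dependence on $n$ (Theorem 12). For bounded $d$ and cheaply evaluated $\Psi$, this gives nearly linear expected time (Corollary 13). The matrix may be nonsymmetric, and $\Psi$ may be nonsmooth, nonmonotone and coupled. Both results follow from a theorem on general entrywise contractions with a given majorant (Theorem 11).

The proof rests on two observations about such contractions. First, symmetric smoothing at scale $t$ moves the fixed point by about $t$, almost regardless of how close the contraction factor is to one. Second, after a suitable smoothing, each row contracts in proportion to its own nonlinearity. We therefore follow the smoothed fixed point as $t$ decreases. Smoothing by convolution is familiar in complementarity from Chen and Mangasarian [15]. Our use of maximum-norm balls on which derivatives are stable up to constant factors is borrowed from the box-constrained Newton method of Cohen, Mądry, Tsipras and Vladu [16].

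Section 2 gives the definitions and two known lemmas. Section 3 presents the reformulation and the algorithm, and Section 4 the convergence theorems. Section 5 discusses their scope, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf 1$ is the vector of ones, $e_j$ is the $j$th unit vector, and $a_+=\max(a,0)$. Absolute values and inequalities are entrywise, and $\mathbb E$ denotes expectation. Constants in $O(\cdot)$ are absolute. Running times refer to exact real arithmetic, including rounding, exponentials and logarithms.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.

**Definition 1** *Problem (1) has $H_+$ Jacobian bounds if matrices $\underline J\le\overline J$ are given such that $\underline J\le F'(z)\le\overline J$ for almost all $z\in R^n$, and the matrix $C$ with*
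$$c_{ii}=\underline J_{ii},\qquad c_{ij}=-\max(|\underline J_{ij}|,|\overline J_{ij}|)\quad(j\ne i)$$
*is a nonsingular $M$-matrix. We then put*
$$\alpha=\max_i\overline J_{ii},\qquad \kappa=\alpha\|C^{-1}\|,\qquad d=\max_i\#\{j:\underline J_{ij}<0<\overline J_{ij}\}.$$

Two standard settings with an $H_+$-matrix $A$ are included.

* Each $\Psi_i$ is a nondecreasing Lipschitz function of $z_i$ alone. Then $C=\langle A\rangle$ and $d=0$.
* $|\Psi(u)-\Psi(v)|\le B|u-v|$, and $\langle A\rangle-B$ is a nonsingular $M$-matrix. Then $C=\langle A\rangle-B$, and $d$ counts only the entries of a row with $b_{ij}>|a_{ij}|$.

**Definition 2** *A map $T:R^n\to R^n$ is a Perov contraction with majorant $P=(p_{ij})\ge0$ if $\rho(P)<1$ and*
$$|T(u)-T(v)|\le P|u-v|\qquad\text{for all }u,v.$$
*It has at most $d$ open signs per row if, for each $i$, we are given a set $U_i\subset\{j:p_{ij}>0\}$ with $|U_i|\le d$, and for each $j\notin U_i$ a sign $\sigma_{ij}=\pm1$ such that $\sigma_{ij}T_i$ is nondecreasing in its $j$th argument.*

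These maps are the $P$-contractions of [17, Section 13.1]. Without any information on signs, one can take $U_i=\{j:p_{ij}>0\}$.

The next lemma consists of standard consequences of the theorems of Rademacher and Fubini. We use it without further mention.

**Lemma 3** *Let $f:R^n\to R$ be Lipschitz continuous.*

(i) *If $\xi$ is an integrable random vector, then $\nabla_y\mathbb Ef(y+\xi)=\mathbb E\nabla f(y+\xi)$ for almost all $y$.*

(ii) *If $\nabla f$ lies in a compact convex set $K$ almost everywhere on a ball, then for all $u,v$ in the closed ball, $f(u)-f(v)=a^T(u-v)$ for some $a\in K$.*

**Lemma 4** [10] *Let $G$ be a nonsingular $M$-matrix of order $n$ with $m$ nonzero entries and condition number at most a given $K$. Given $r$ and $0<\epsilon<1/2$, a randomized algorithm finds, with high probability, a vector $f$ with $\|Gf-r\|_2\le\epsilon\|r\|_2$ in time $O(m\log^{O(1)}(2nK/\epsilon))$.*

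Lemma 4 is needed only for Corollary 13.

## 3 Algorithm

**Theorem 5**

(i) *Let (1) have $H_+$ Jacobian bounds. Its solutions are the fixed points of*
$$T^0(z)=\tfrac12(|y|+y),\qquad y=z-F(z)/\alpha .$$
*This map is a Perov contraction with majorant $P^0=I-C/\alpha$ and at most $d$ open signs per row, and $\|(I-P^0)^{-1}\|=\kappa$.*

(ii) *Let $T^0$ be any Perov contraction with majorant $P^0$, and put $\kappa=\|(I-P^0)^{-1}\|$. Choose $\pi$ with $\mathbf 1\le(I-P^0)\pi\le2\cdot\mathbf 1$, and set*
$$\Pi=\operatorname{diag}(\pi),\qquad\gamma=1/\|\pi\|,\qquad R=\|T^0(0)\|.$$
*Let $T(x)$ be the entrywise projection of $\Pi^{-1}T^0(\Pi x)$ onto $[-R,R]^n$. Then $T$ is a Perov contraction with the same sign data and with majorant $P=\Pi^{-1}P^0\Pi$, where*
$$P\mathbf 1\le(1-\gamma)\mathbf 1,\qquad \frac1{2\kappa}\le\gamma\le1. \tag{2}$$
*The maps $T^0$ and $T$ have unique fixed points $z^*$ and $x^*=\Pi^{-1}z^*$. If $\|x-x^*\|\le\delta R$, then $\|\Pi x-z^*\|\le2\kappa^2\delta\|z^*\|$.*

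*Proof* (i) The equation $z=(z-F(z)/\alpha)_+$ is equivalent to (1), coordinate by coordinate. The matrix $I-F'/\alpha$ is bounded entrywise in absolute value by $P^0$, and its diagonal is nonnegative. Its $(i,j)$ entry has a known sign unless $\underline J_{ij}<0<\overline J_{ij}$. Composition with the nondecreasing $1$-Lipschitz function $a\mapsto a_+$ preserves these bounds and signs. Finally, $\rho(P^0)<1$ because $C$ is a nonsingular $M$-matrix.

(ii) The Neumann series gives $(I-P^0)^{-1}\ge I+P^0$. Hence $\mathbf 1\le\pi\le2\kappa\mathbf 1$ and $P^0\pi\le\pi-\mathbf 1\le(1-\gamma)\pi$, which proves (2). Both $\Pi^{-1}T^0\Pi$ and $T$ are therefore contractions in the maximum norm.

From $|z^*|\le R\mathbf 1+P^0|z^*|$ we get $|z^*|\le R\pi$, so the projection does not change the fixed point. From $|T^0(0)|\le(I+P^0)|z^*|$ we get $R\le\kappa\|z^*\|$, which gives the last assertion. $\square$

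From now on, $T$ is the normalized map of Theorem 5(ii). Put

$$D=d+1,\quad \mu=\frac1{3000D},\quad \eta=\frac\mu{1600},\quad c=\frac{12500}\mu,\quad \beta=\frac D\eta,\quad \Lambda=\ln\frac1{\gamma\eta},\quad \tau=\frac\eta{\beta+\Lambda}. \tag{3}$$

We attach a smoothing of $T$ to each *centre* $x\in R^n$ and *scale* $t>0$. It is defined row by row. Fix $i$, write $g=T_i$, $p_j=p_{ij}$, $U=U_i$ and $\sigma_j=\sigma_{ij}$, and let $b=\beta t$.

For $j\in U$ define the normalized difference quotient

$$s_j(u)=\frac{g(u+be_j)-g(u-be_j)}{2bp_j}\in[-1,1].$$

For $j\in U$, set $v_j=s_j(x)$ and let $\sigma_j$ be its sign, with $\sigma_j=1$ if $v_j=0$. For $j\notin U$, set $v_j=\sigma_j$. Put

$$Z=\sum_jp_j(1-|v_j|)=\sum_jp_j|\sigma_j-v_j|.$$

Take three independent random variables:

* $\theta$ has density $\frac12e^{-|\theta|}$ on $R$;
* $\iota$ is uniform on $U$;
* $\zeta$ is drawn uniformly from $[-1,1]$ with probability $\frac12$, and equals $1$ or $-1$ with probability $\frac14$ each.

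Define

$$\xi=t\theta v+b\zeta e_\iota,\qquad \tilde g(y)=\mathbb E\,g(y+\xi). \tag{4}$$

Here and below, terms containing $e_\iota$ are omitted if $U$ is empty. The distribution of $\xi$ is symmetric, and

$$\|\xi\|\le t(|\theta|+\beta),\qquad \mathbb E(|\theta|-\Lambda)_+=e^{-\Lambda}=\gamma\eta. \tag{5}$$

The algorithm replaces (4) by a finite sum. Obtain $\hat\theta$ by projecting $\theta$ onto $[-\Lambda,\Lambda]$ and rounding toward zero to a multiple of $\eta/2$. Obtain $\hat\zeta$ by rounding $\zeta$ toward zero to a multiple of $\eta/(2\beta)$. Put

$$\hat\xi=t\hat\theta v+b\hat\zeta e_\iota,\qquad \hat g(y)=\mathbb E\,g(y+\hat\xi).$$

Thus $\hat g(y)$ is an explicit weighted sum of $O(D^5\Lambda)$ values of $g$, and no sampling is involved. The *weight* of row $i$ is

$$w_i=1+\sum_jp_j+5Z-\frac{\hat g(x+t\sigma)-\hat g(x-t\sigma)}t. \tag{6}$$

Collect the rows $\tilde g$ and $\hat g$ into maps $\tilde T$ and $\hat T$, and set

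$$S=(\sigma_{ij}p_{ij}),\qquad\Omega=c\operatorname{diag}(w),\qquad M=I-S+\Omega .$$

By (6), $w_i\ge1-\sum_jp_j\ge\gamma$. In particular, $M$ is strictly diagonally dominant by rows.

**Algorithm 6** Let a tolerance $0<\delta<1$ be given.

Step 1. Set $k=0$, $x^0=0$ and $t_0=4R$.

Step 2. If $(\beta+\Lambda+1)t_k\le\delta R$, return $x^k$. Otherwise form $\hat T,S,w,\Omega,M$ for the centre $x^k$ and the scale $t_k$.

Step 3. Set $u=x^k$. Repeat the following $\lceil4c/\mu\rceil$ times: solve
$$My^1=\hat T(u)-Su+\Omega u,\qquad My^2=\hat T(y^1)-Sy^1+\Omega u, \tag{7}$$
and replace $u$ by $y^2$. Each system may be solved inexactly, with residual at most $2\eta t_kw$ entrywise in absolute value.

Step 4. Set $x^{k+1}=u$ and $t_{k+1}=(1-\tau)t_k$. Increase $k$ by one and go to Step 2.

## 4 Convergence theorems

In Lemmas 7–10, the centre $x$ and the scale $t$ are fixed, and $\mathcal B=\{y:\|y-x\|\le t\}$. Each row of $\tilde T$ is an average of translates of the corresponding row of $T$. Hence $\tilde T$ has majorant $P$ and a unique fixed point $\tilde x$, which lies in $[-R,R]^n$.

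**Lemma 7** $\|\tilde x-x^*\|\le(\beta+\Lambda)t$.

*Proof* Put $f=\tilde x-x^*$ and $\varrho=\|f\|$, and choose a row $i$ with $|f_i|=\varrho$. For real $a,a'$ we have $\frac12(|a+a'|+|a-a'|)=\max(|a|,|a'|)$. Since $\xi$ is symmetric,

$$\begin{aligned}
\varrho=|\mathbb Eg(\tilde x+\xi)-g(x^*)|&\le\sum_jp_j\,\mathbb E|f_j+\xi_j|=\sum_jp_j\,\mathbb E\max(|f_j|,|\xi_j|)\\
&\le(1-\gamma)\big(\varrho+\mathbb E(\|\xi\|-\varrho)_+\big).
\end{aligned}$$

If $\varrho>(\beta+\Lambda)t$, then (5) gives $\gamma\varrho\le\gamma\eta t$, a contradiction. $\square$

We next measure the nonlinearity of a fixed row. Define

$$h(u)=\sum_j\sigma_jp_ju_j-g(u),\qquad \bar h(u)=\mathbb Eh(u+b\zeta e_\iota),\qquad \tilde h(y)=\mathbb Eh(y+\xi)=\sum_j\sigma_jp_jy_j-\tilde g(y).$$

Almost everywhere, $0\le\sigma_j\partial_jh\le2p_j$. Consequently

$$h(u-r\sigma)\le h(u')\le h(u+r\sigma)\qquad\text{whenever }\|u'-u\|\le r. \tag{8}$$

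Both statements also hold for $\bar h$ and $\tilde h$. For $r\ge0$, put

$$\varphi(r)=\bar h(x+r\sigma)-\bar h(x-r\sigma),\qquad V=\frac1t\int_0^\infty e^{-a}\varphi(at)\,da,\qquad W=1-\sum_jp_j+V+Z.$$

The function $\varphi$ is nondecreasing and $0\le\varphi(r)\le4r$. Hence $\gamma\le W\le5$, and

$$\varphi(t)\le etV,\qquad\int_0^\infty e^{-a}\varphi((a+2)t)\,da\le e^2tV. \tag{9}$$

For $j\in U$, each of the events $(\iota,\zeta)=(j,\pm1)$ has probability at least $1/(4D)$. By (8), any points $u_j^\pm$ with $\|u_j^\pm-(x\pm be_j)\|\le r$ therefore satisfy

$$\sum_{j\in U}\sum_\pm|h(u_j^\pm)-h(x\pm be_j)|\le4D\varphi(r). \tag{10}$$

We also record the identity

$$2bp_j(\sigma_j-s_j(u))=h(u+be_j)-h(u-be_j),\qquad j\in U. \tag{11}$$

The following lemma is the central estimate. The same number $W$ bounds the nonlinearity of the smoothed row from above and its contraction margin from below.

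**Lemma 8** *For almost all $y$ with $\|y-x\|\le2t$,*

$$\frac V{15}-2Z\le\sum_j|\partial_j\tilde h(y)|\le4V+2Z, \tag{12}$$

$$\sum_j|\partial_j\tilde g(y)|\le1-\frac W{300D}. \tag{13}$$

*Proof* Since $\tilde h(y)=\mathbb E\bar h(y+t\theta v)$, differentiating the density of $\theta$ gives

$$v^T\nabla\tilde h(y)=\frac1{2t}\int_0^\infty e^{-a}\big[\bar h(y+atv)-\bar h(y-atv)\big]\,da .$$

By (8), the bracket is at most $\varphi((a+2)t)$. Replacing $v$ by $\sigma$ changes the bracket by at most $4atZ$. After this replacement it is at least $\varphi((a-2)_+t)$, again by (8). Thus

$$\tfrac12e^{-2}V-2Z\le v^T\nabla\tilde h(y)\le\tfrac12e^2V.$$

Moreover,
$$\sum_j|\partial_j\tilde h|-v^T\nabla\tilde h=\sum_j(1-|v_j|)|\partial_j\tilde h|\in[0,2Z].$$
This proves (12).

For (13), put
$$a_j=|\partial_j\tilde h(y)|=p_j-\sigma_j\partial_j\tilde g(y),\qquad k_j=p_j-|\partial_j\tilde g(y)|.$$
If $j\notin U$, then $\sigma_j\partial_j\tilde g\ge0$, so $k_j=a_j$. In this case set $\Delta_j=0$.

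For $j\in U$, set $\bar s_j=\mathbb Es_j(y+t\theta v)$ and $\Delta_j=p_j|\bar s_j-v_j|$. By (10) and (11), every $u$ satisfies
$$\sum_{j\in U}p_j|s_j(u)-v_j|\le\frac{2D}b\varphi(\|u-x\|).$$
Averaging over $u=y+t\theta v$ and using (9), we obtain

$$\Delta:=\sum_j\Delta_j\le\frac{2D}b\,e^2tV\le15\eta V. \tag{14}$$

Let $j\in U$. The event that $\iota=j$ and $\zeta$ is drawn from the uniform distribution has probability at least $1/(2D)$. Conditional on this event, the mean of $\partial_jg(y+\xi)$ is $p_j\bar s_j$, by integration along $e_j$. Since $p_j\pm\partial_jg\ge0$, it follows that

$$2D\big(p_j\pm\partial_j\tilde g(y)\big)\ge p_j(1\pm\bar s_j)\ge p_j(1\pm v_j)-\Delta_j .$$

Taking the minimum over the two signs gives

$$2Dk_j\ge p_j(1-|v_j|)-\Delta_j. \tag{15}$$

Taking the sign $\sigma_j$ gives $2D(p_j+\sigma_j\partial_j\tilde g)\ge p_j-\Delta_j\ge a_j/2-\Delta_j$. As $k_j=\min(a_j,\,p_j+\sigma_j\partial_j\tilde g)$, we conclude that

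$$4Dk_j\ge a_j-2\Delta_j. \tag{16}$$

Inequalities (15) and (16) also hold for $j\notin U$. Add three times (15) to (16) and sum over $j$. By (12) and (14),

$$10D\sum_jk_j\ge\sum_ja_j+3Z-5\Delta\ge\frac V{15}+Z-75\eta V\ge\frac{V+Z}{30}.$$

Since $1-\sum_j|\partial_j\tilde g|=1-\sum_jp_j+\sum_jk_j$, this proves (13). $\square$

**Lemma 9** *Put $N(y)=\tilde T(y)-Sy$. Let $\tilde T'$ be the smoothing for a centre $x'$ with $\|x'-x\|\le t/2$ and the scale $t'=(1-\tau)t$. Then for all $y,\bar y\in\mathcal B$:*

(i) $|\tilde T(y)-\tilde T(\bar y)|\le\|y-\bar y\|(\mathbf 1-\mu w)$;

(ii) $|N(y)-N(\bar y)|\le32\|y-\bar y\|\,w$;

(iii) $|\hat T(y)-\tilde T(y)|\le48\eta t\,w$;

(iv) $|\tilde T'(y)-\tilde T(y)|\le96\eta t\,w$.

*Proof* Fix a row. We first show that a random vector $\xi^\circ$ with mean zero and

$$\|\xi^\circ-\xi\|\le\eta t+t(|\theta|-\Lambda)_+ \tag{17}$$

satisfies

$$|\mathbb Eg(y+\xi^\circ)-\tilde g(y)|\le6\eta tW\qquad(y\in\mathcal B). \tag{18}$$

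Both $\xi$ and $\xi^\circ$ have mean zero, so the left side equals $|\mathbb Eh(y+\xi^\circ)-\tilde h(y)|$. Let $\chi$ be the entrywise projection of $\xi^\circ-\xi$ onto $[-\eta t,\eta t]^n$. As $h$ is $2$-Lipschitz, (5) gives
$$\mathbb E|h(y+\xi^\circ)-h(y+\xi+\chi)|\le2\gamma\eta t\le2\eta tW.$$
By (8), $\mathbb Eh(y+\xi+\chi)$ lies between $\tilde h(y-\eta t\sigma)$ and $\tilde h(y+\eta t\sigma)$. By (12), both of these numbers are within $4\eta tW$ of $\tilde h(y)$. This proves (18).

The vector $\hat\xi$ has mean zero and satisfies (17). Hence $|\hat g-\tilde g|\le6\eta tW$ on $\mathcal B$. By (6), the weight $w_i$ therefore differs by at most $12\eta W$ from

$$1-\sum_jp_j+5Z+\frac{\tilde h(x+t\sigma)-\tilde h(x-t\sigma)}t .$$

Since $\sigma^T\nabla\tilde h=\sum_j|\partial_j\tilde h|$, inequality (12) places the last fraction in $[2V/15-4Z,\;8V+4Z]$. As $12\eta\le1/120$, we get

$$W/8\le w_i\le10W. \tag{19}$$

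Now (i), (ii) and (iii) follow from (13), (12) and (18), respectively.

For (iv), let $b'=(1-\tau)b$, and let $v'$ be the direction chosen at $(x',t')$. The new smoothing vector is
$$(1-\tau)\xi+t'\theta(v'-v).$$
By (3) and (5), the vector $(1-\tau)\xi$ satisfies (17). Since $\mathbb E|\theta|=1$,

$$|\tilde g'(y)-\tilde g(y)|\le6\eta tW+t'\sum_{j\in U}p_j|v_j'-v_j|. \tag{20}$$

Identity (11) also holds at the new scale with the old $\sigma$ and $h$. The points $x'\pm b'e_j$ are within $t/2+\tau b\le t$ of $x\pm be_j$. So (9), (10) and (11) give

$$\sum_{j\in U}p_j\big|2b'(\sigma_j-v_j')-2b(\sigma_j-v_j)\big|\le4D\varphi(t)\le4eDtV.$$

Consequently $2b'\sum_{j\in U}p_j|v_j'-v_j|\le4eDtV+2\tau bZ$. Dividing by $2\beta$, we see that the last term of (20) is at most $2e\eta tV+\tau tZ\le6\eta tW$. Together with (19), this proves (iv). $\square$

**Lemma 10** *If $\|x-\tilde x\|\le t/4$, then Step 3, run with centre $x$ and scale $t$, ends with $\|u-\tilde x\|\le t/8$.*

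*Proof* Since $\|S\|\le1$, inspection of a coordinate where $|f_i|$ is largest shows that, for $a\ge0$,

$$|Mf|\le a\,w\quad\Longrightarrow\quad\|f\|\le a/c. \tag{21}$$

Consider one repetition of (7), and suppose that $\|u-\tilde x\|\le\varrho$ with $t/8\le\varrho\le t/4$. Every point within $3\varrho$ of $\tilde x$ lies in $\mathcal B$. Write (7) as

$$My^1=N(u)+\Omega u+r^1,\qquad My^2=N(y^1)+\Omega u+r^2,$$

where $r^1$ and $r^2$ collect the errors of quadrature and of the linear solver. By Lemma 9(iii),
$$|r^1|\le50\eta t\,w\le\tfrac14\mu\varrho\,w,$$
and the same bound holds for $r^2$ once $y^1\in\mathcal B$ is known.

We have $M\tilde x=N(\tilde x)+\Omega\tilde x$. Lemma 9(ii) and (21) give
$$\|y^1-\tilde x\|\le\varrho+33\varrho/c\le2\varrho .$$
Thus $y^1\in\mathcal B$ and $\|y^1-u\|\le3\varrho$. Subtracting the two equations now gives
$$\|y^2-y^1\|\le97\varrho/c\le\varrho,$$
so $y^2\in\mathcal B$ as well.

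The second equation can be rewritten as

$$(I+\Omega)(y^2-\tilde x)=\big[\tilde T(y^2)-\tilde T(\tilde x)\big]+\big[N(y^1)-N(y^2)\big]+\Omega(u-\tilde x)+r^2 .$$

Let $\varrho'=\|y^2-\tilde x\|$, and let $i$ be a coordinate attaining this norm. By Lemma 9(i) and (ii),

$$(1+cw_i)\varrho'\le(1-\mu w_i)\varrho'+w_i\Big(\frac{32\cdot97}c+c+\frac\mu4\Big)\varrho .$$

After subtracting $\varrho'$ we can divide by $w_i$, however small it is. Since $32\cdot97/c\le\mu/4$,

$$\varrho'\le\frac{c+\mu/2}{c+\mu}\,\varrho\le\Big(1-\frac\mu{4c}\Big)\varrho .$$

Start from $\varrho=t/4$, and after each repetition replace $\varrho$ by $\max\{t/8,(1-\mu/(4c))\varrho\}$. After $\lceil4c/\mu\rceil$ repetitions this bound equals $t/8$. $\square$

**Theorem 11** *Let $T^0$ be a Perov contraction with a given majorant $P^0$, at most $d$ open signs per row, and fixed point $z^*$. Let $\kappa=\|(I-P^0)^{-1}\|$, $D=d+1$ and $0<\varepsilon<1$, and put*

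$$\mathcal N=D^3(D^2+\log\kappa)\log\frac{2D\kappa}\varepsilon. \tag{22}$$

*Apply Algorithm 6, with $\delta=\varepsilon/(2\kappa^2)$, to the normalized map of Theorem 5(ii). Its output $x$ satisfies $\|\Pi x-z^*\|\le\varepsilon\|z^*\|$. The computation is deterministic and uses*

* *one linear solve with $I-P^0$;*
* *$O(\mathcal N)$ linear solves with strictly diagonally dominant matrices whose off-diagonal pattern is that of $P^0$;*
* *$O(D^5\log(2D\kappa)\,\mathcal N)$ evaluations of each component of $T^0$.*

*In particular, even without information on signs, the numbers of evaluations and arithmetic operations are polynomial in $n$ and $\log(2\kappa/\varepsilon)$.*

*Proof* One solve gives $\pi=(I-P^0)^{-1}\mathbf 1$ and $\kappa=\|\pi\|$. If $R=0$, the algorithm returns the exact fixed point $0$. Suppose $R>0$, and let $\tilde x^k$ be the fixed point of the smoothing at $(x^k,t_k)$. We prove by induction that

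$$\|x^k-\tilde x^k\|\le t_k/4. \tag{23}$$

For $k=0$ this holds because $\|\tilde x^0\|\le R$.

Assume (23), and write $t=t_k$. Lemma 10 gives $\|x^{k+1}-\tilde x^k\|\le t/8$. Hence $\|x^{k+1}-x^k\|\le3t/8$, and Lemma 9(iv) applies to the next smoothing $\tilde T'$. If $\|y-\tilde x^k\|\le t/16$, then $y\in\mathcal B$, and for every $i$,

$$|\tilde T_i'(y)-\tilde x_i^k|\le(1-\mu w_i)\frac t{16}+96\eta tw_i\le\frac t{16},$$

because $96\eta\le\mu/16$. The contraction $\tilde T'$ thus maps this ball into itself, so $\|\tilde x^{k+1}-\tilde x^k\|\le t/16$. Therefore
$$\|x^{k+1}-\tilde x^{k+1}\|\le3t/16\le t_{k+1}/4,$$
which completes the induction.

By (23) and Lemma 7, $\|x^k-x^*\|\le(\beta+\Lambda+1)t_k$. The stopping rule and Theorem 5(ii) now give the stated accuracy.

Step 3 is executed at most
$$1+\frac1\tau\ln\frac{4(\beta+\Lambda+1)}\delta$$
times. By (2) and (3), $\Lambda=O(\log(2D\kappa))$ and $1/\tau=O(D(D^2+\log\kappa))$. The logarithm in the last display is $O(\log(2D\kappa/\varepsilon))$.

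Each pass through Steps 2–4 uses $O(c/\mu)=O(D^2)$ solves. For each row it uses at most $2d$ values of $g$ to form $v$, and $O(D^2)$ values of $\hat g$. Each value of $\hat g$ costs $O(D^5\Lambda)$ values of $g$. This gives the three counts. For the last assertion, take $d=n$ and use Gaussian elimination. $\square$

**Theorem 12** *Let problem (1) have $H_+$ Jacobian bounds, with $\kappa$ and $d$ as in Definition 1, and let $0<\varepsilon<1$. Then (1) has a unique solution $z^*$. With $\mathcal N$ as in (22), a vector $z\ge0$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ can be computed deterministically with $O(\mathcal N)$ linear solves and $O(D^5\log(2D\kappa)\,\mathcal N)$ evaluations of each component of $F$. All coefficient matrices are $H_+$-matrices with the sparsity pattern of $C$.*

*In particular, let $A$ be an $H_+$-matrix, and let each $\Psi_i$ be a nondecreasing $L$-Lipschitz function of $z_i$. Then*
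$$O\Big(\log(2\kappa)\log\frac{2\kappa}\varepsilon\Big),\qquad\kappa=\big(\max_ia_{ii}+L\big)\|\langle A\rangle^{-1}\|,$$
*solves suffice. One of them has the matrix $\langle A\rangle$, and each of the others has the matrix $A$ plus a positive diagonal matrix.*

*Proof* Combine Theorems 5(i) and 11, and take the positive part of the output. This does not increase the error.

In the special case, take $\underline J=A$ and $\overline J=A+LI$. Then $d=0$ and $S=\Pi^{-1}(I-A/\alpha)\Pi$. Hence $M=\alpha^{-1}\Pi^{-1}(A+\alpha\Omega)\Pi$. $\square$

**Corollary 13** *In the setting of Theorem 12, let $C$ have $m$ nonzero entries, and let $\kappa$ be known or replaced throughout by a known upper bound. Suppose that each $F_i$ can be evaluated in time proportional to the number of nonzeros in row $i$ of $C$. Then a vector $z\ge0$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ can be computed in expected time*

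$$O\big(m\,(d+1)^{O(1)}\log^{O(1)}(4n\kappa/\varepsilon)\big).$$

*Proof* The component $T_i$ depends only on the variables in row $i$ of $C$. Evaluating every component once, even at different points, therefore costs $O(m)$. It remains to treat the linear systems.

Obtain $\pi$ by solving $(I-P^0)\pi=\frac32\mathbf 1$ with residual at most $\frac12$. The matrix is an $M$-matrix with maximum-norm condition number at most $\kappa^2$, so Lemma 4 applies.

For a system $Mf=r$ in (7), we use the doubling device of Gremban [18]. Split $S=S^+-S^-$ into its entrywise positive and negative parts, and solve

$$\begin{pmatrix}I+\Omega-S^+&-S^-\\-S^-&I+\Omega-S^+\end{pmatrix}\begin{pmatrix}f^1\\f^2\end{pmatrix}=\begin{pmatrix}r\\-r\end{pmatrix}.$$

Then $f=(f^1-f^2)/2$ solves $Mf=r$, and its residual is no larger than that of the doubled system. The doubled matrix is an $M$-matrix with $O(m)$ nonzeros and row sums at least $\gamma$. Its norm is $O(D)$, since $w_i\le50$ by (19).

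By (23) and the proof of Lemma 10, all iterates have norm $O(R)$, so $\|r\|=O(DR)$. The residual permitted in Step 3 is at least $2\eta\gamma\delta R/(\beta+\Lambda+1)$ in every coordinate. Both the condition number and the reciprocal of the required relative accuracy are thus polynomial in $2n\kappa/\varepsilon$. Apply Lemma 4, check the residual, and repeat the solve if the check fails. $\square$

## 5 Results and discussion

For the map of Theorem 5(i), the plain contraction estimate guarantees accuracy $\varepsilon$ after $O(\kappa\log(2\kappa/\varepsilon))$ iterations. For fixed $d$, Theorem 12 replaces the factor $\kappa$ by $\log(2\kappa)$, with each step now a sparse linear solve. The gain comes from the diagonal matrix $\Omega$, which follows the local nonlinearity of each row. This is why the factor $w_i$ cancels in the proof of Lemma 10.

Theorem 11 also applies outside (1). It covers box constraints in place of $z\ge0$, under the same Jacobian bounds. It also covers every equation $x=\phi(Bx+q)$ with $\rho(|B|)<1$, where $\phi$ acts coordinatewise and is $1$-Lipschitz.

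Our hypothesis is entrywise, so it does not cover all $P$-matrices or all problems satisfying the norm condition of [7]. There is evidence that this distinction matters. Consider a monotone Boolean circuit with $n$ nodes. Let $G_i$ be the constant $0$ or $1$ at an input. At an OR gate or an AND gate, let $G_i$ be $1-1/(2n)$ times the maximum or minimum, respectively, of its two arguments. The WNCP with $A=I$ and $\Psi=-G$ satisfies the condition of [7, Theorem 6] in the maximum norm, with $M_1=M_2=\Omega=I$. Its solution is $0$ at false gates and at least $1/2$ at true gates. The norm condition therefore admits the monotone circuit value problem, which is P-complete [19] and is not expected to reduce to polylogarithmically many rounds of linear algebra and local evaluations.

Two further limitations should be noted. The algorithm needs access to individual components of $F$, because different rows are evaluated at different points. Also, the constants in (3) were chosen to keep the proofs short and are far too large for practical use. Our results are complexity bounds, and we report no numerical experiments.

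## 6 Conclusions

A weakly nonlinear complementarity problem with $H_+$ Jacobian bounds and boundedly many open signs per row reduces to polylogarithmically many linear systems of the same sparsity. When its components are cheap to evaluate, it can be solved in nearly linear expected time. With no restriction on the signs, the same algorithm approximates the fixed point of any Perov contraction with a given majorant in time polynomial in $n$ and $\log(2\kappa/\varepsilon)$, counting each evaluation as one operation.
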